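\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.25in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{The}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\dth}{\Delta\boldsymbol{\theta}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\scrF}{\mathscr{F}}
\newcommand{\scrH}{\mathscr{H}}
\newcommand{\Eloc}{E_{\mathrm{loc}}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}

\title{A Short Convergence Proof for Stochastic Reconfiguration with Momentum}
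\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In variational Monte Carlo (VMC), subsampled projected-increment natural gradient descent (SPRING) combines momentum with a preconditioner built from the same samples as the gradient. The resulting direction is biased, which complicates its analysis. Wang and Liu proved that, for every momentum parameter $0\le\mu<1$, SPRING reaches first-order stationarity up to an error of order $1/N_s$, where $N_s$ is the sample size. In this work, we give a short, self-contained proof of their theorem under the same assumptions. Completing one square in the metric of the sampled preconditioner gives a descent inequality on every sample path, and the theorem follows by taking its expectation. Neither the bias of the direction nor the fluctuation of the preconditioner has to be estimated. The same inequality contains the full-batch theorem, gives explicit constants, and allows the momentum to be chosen adaptively below any cap smaller than one.
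\end{abstract}

\section{Introduction}
\label{sec:introduction}

Variational Monte Carlo (VMC) approximates the ground state of a many-body Hamiltonian by minimizing the energy $L(\btheta)$ of a trial wavefunction $\psi_{\btheta}$, with all expectations estimated by sampling. A standard optimizer for this problem is stochastic reconfiguration (SR) \cite{sorella}, which preconditions the gradient $g=\nabla L$ by the covariance matrix of the logarithmic derivatives of $\psi_{\btheta}$. The SPRING method of Goldshlager, Abrahamsen and Lin \cite{spring} adds a memory of the previous direction, weighted by a momentum parameter $\mu$ (see Section~\ref{sec:spring}).

Without preconditioning, convergence of stochastic gradient methods for VMC has been established for independent samples \cite{abrahamsen}, for Markov chain samples \cite{li-mcmc}, and for clipped heavy-tailed estimators \cite{grohs}. SR is harder to analyze, because the matrix being inverted is correlated with the gradient estimate. Analyses of related natural gradient methods often avoid this correlation by using two independent batches, as discussed in \cite{sketch}. Other approaches replace the sampling law by squared volume sampling \cite{sketch}, or assume control of the gradient bias conditional on the preconditioner \cite{naved}.

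Wang and Liu \cite{wangliu} treated SPRING itself, with a single batch of $N_s$ independent samples per step. Their main convergence theorem \cite[Theorem~3.2]{wangliu} states that, for $0\le\mu<1$ and under conditions on moments, smoothness and the step-sizes $\eta_k$, there are $C_1,C_2,C_3>0$ such that
\begin{equation}
\sum_{k=1}^K\eta_k\E\big[\norm{g(\btheta_k)}^2\big]
\le C_1+\frac{C_2}{N_s}\sum_{k=1}^K\eta_k+\frac{C_3}{N_s^2}\sum_{k=1}^K\eta_k
\qquad\text{for all }K\ge1.
\label{eq:target}
\end{equation}
Their proof, the only one we know of, compares the sampled direction with the direction obtained from the exact gradient and SR matrix. It bounds the variances of both estimators, then the bias and mean-square error of the direction, and then the second moment of the direction uniformly in $k$. A first descent argument controls the accumulated squared directions, and a second converts this into control of the gradients. The full-batch case is proved separately.

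We show that the comparison with the exact direction can be dropped. If progress is measured in the metric of the sampled preconditioner, one deterministic descent argument bounds the true gradients directly. In the resulting inequality the preconditioner and the gradient error occur in different terms, so their correlation plays no role.

The tools are classical. Our Lyapunov function is the one used in \cite{wangliu}, and is of the kind familiar from heavy-ball methods \cite{ipiano,ochs}. Without momentum and preconditioning, the square that we complete gives the usual descent lemma for inexact gradients \cite{ajalloeian,page}. Controlling the noise only through its mean square is also standard for mini-batch proximal methods \cite{ghadimi} and for methods with adaptive matrices \cite{superadam}. The probabilistic steps use the convexity of matrix inversion \cite{groves} and Hoeffding's representation of a sample covariance as an average over pairs \cite{hoeffding}. What we add is the observation that a single square absorbs the momentum, the noise and the random metric of SPRING together.

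\medskip
\textbf{Contributions.} This paper provides the following.
\begin{enumerate}
\item[(1)] \textbf{A short proof of convergence for $0\le\mu<1$.} We derive \eqref{eq:target} and its full-batch counterpart from one pathwise inequality, under the assumptions of \cite{wangliu} and without using any of its lemmas.
\item[(2)] \textbf{Sharper conclusions from the same argument.} We obtain $C_2$ proportional to $(1-\mu)^{-1}$, and no $C_3$ term is needed. The bound remains valid for momentum parameters $\mu_k\in[0,\mu]$ that depend on the current batch.
\end{enumerate}

\textbf{Organization.} Section~\ref{sec:background} fixes the setting. Section~\ref{sec:theory} proves the pathwise inequality and presents the convergence results, and Section~\ref{sec:conclusion} discusses their scope. Appendix~\ref{sec:proof} contains the two probabilistic steps.

\medskip
\textbf{Notations.} We write $\norm{\cdot}$ for the Euclidean norm and $I$ for the identity matrix. For symmetric matrices, $A\succeq B$ means that $A-B$ is positive semidefinite. The $\sigma$-algebra generated by the batches of iterations $0,\dots,k$ is $\scrF_k$, and $\scrF_{-1}$ is trivial. Along an iteration, $g_k:=g(\btheta_k)$ always denotes the \emph{exact} gradient.

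\section{Background and Preliminaries}
\label{sec:background}

This section recalls the setting of \cite{wangliu}.

\subsection{Variational Monte Carlo}

Let $\scrH$ be a self-adjoint Hamiltonian and let $\psi_{\btheta}$, $\btheta\in\R^{N_p}$, be a family of real wavefunctions. The sampling distribution, the local energy and the logarithmic derivative are
\[
\pi_{\btheta}\propto|\psi_{\btheta}|^2,\qquad
\Eloc(\btheta;\bfx):=\frac{(\scrH\psi_{\btheta})(\bfx)}{\psi_{\btheta}(\bfx)},\qquad
W(\btheta;\bfx):=\nabla_{\btheta}\log|\psi_{\btheta}(\bfx)|.
\]
For $X\sim\pi_{\btheta}$, abbreviate $Y=\Eloc(\btheta;X)$ and $W=W(\btheta;X)$. The energy, its gradient and the SR matrix are then
\begin{equation}
L(\btheta)=\E[Y],\qquad g(\btheta)=\nabla L(\btheta)=2\Cov(Y,W),\qquad S(\btheta)=\Cov(W,W).
\label{eq:exact}
\end{equation}
Given a batch $\calB=\{X_1,\dots,X_{N_s}\}$ with $N_s\ge2$, let $Y_i,W_i$ be the values at $X_i$ and let $\bar Y,\bar W$ be their batch means. The estimators of $g$ and $S$ are
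\begin{equation}
\begin{split}
g(\btheta;\calB)&:=\frac{2}{N_s-1}\sum_{i=1}^{N_s}(Y_i-\bar Y)(W_i-\bar W),\\
S(\btheta;\calB)&:=\frac{1}{N_s-1}\sum_{i=1}^{N_s}(W_i-\bar W)(W_i-\bar W)^\top\succeq0.
\end{split}
\label{eq:estimators}
\end{equation}

\subsection{SPRING}
\label{sec:spring}

Fix a regularization $\lambda>0$, a momentum $\mu\in[0,1)$, deterministic step-sizes $\eta_k$, and initial vectors $\btheta_0$ and $\dth_{-1}$ (usually $\dth_{-1}=0$). At iteration $k\ge0$, SPRING draws a batch $\calB_k$ and sets
\begin{equation}
\big(\lambda I+S(\btheta_k;\calB_k)\big)\dth_k=\lambda\mu\dth_{k-1}-\tfrac12g(\btheta_k;\calB_k),
\qquad \btheta_{k+1}=\btheta_k+\eta_k\dth_k.
\label{eq:spring}\tag{SPRING}
\end{equation}
The choice $\mu=0$ is regularized SR. The full-batch version uses the exact quantities:
\begin{equation}
\big(\lambda I+S(\btheta_k)\big)\dth_k=\lambda\mu\dth_{k-1}-\tfrac12g(\btheta_k),
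\qquad \btheta_{k+1}=\btheta_k+\eta_k\dth_k.
\label{eq:fspring}\tag{F-SPRING}
\end{equation}

\section{Theoretical Analysis of SPRING}
\label{sec:theory}

We first prove a deterministic inequality that covers both iterations. We then apply it to the full-batch and the stochastic settings in turn.

\subsection{A Pathwise Descent Inequality}

The following hypotheses are those of \cite[Assumption~3.1]{wangliu}.

\begin{assumption}
\label{assume:1}
There are constants $C_m,C_g>0$ with these properties:
\begin{enumerate}
\item[(1)] $\E_{X\sim\pi_{\btheta}}\big[\norm{W(\btheta;X)}^4\big]\le C_m$ and $\E_{X\sim\pi_{\btheta}}\big[\Eloc(\btheta;X)^4\big]\le C_m$ for every $\btheta$;
\item[(2)] $g$ is $C_g$-Lipschitz on $\R^{N_p}$;
\item[(3)] the step-sizes are positive and nonincreasing, and $\eta_0\le2\lambda(1-\mu)/C_g$.
\end{enumerate}
\end{assumption}

By (1), $L_*:=\inf L\ge-C_m^{1/4}$ is finite. Moreover, every unit vector $v$ satisfies $v^\top S(\btheta)v=\Var(v^\top W)\le\E[\norm{W}^2]\le\sqrt{C_m}$, so
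\begin{equation}
\lambda I+S(\btheta)\preceq\Lambda I,\qquad\text{where }\Lambda:=\lambda+\sqrt{C_m}.
\label{eq:Lambda}
\end{equation}
By (2), integrating $g$ along a segment gives the usual bound
\begin{equation}
L(\btheta+v)\le L(\btheta)+g(\btheta)^\top v+\tfrac12C_g\norm{v}^2
\qquad\text{for all }\btheta,v\in\R^{N_p}.
\label{eq:smooth}
\end{equation}
We track the nonnegative quantity
\[
F_k:=L(\btheta_k)-L_*+\lambda\mu\eta_k\norm{\dth_{k-1}}^2.
\]
For the usual initialization, $F_0$ is the initial energy gap $L(\btheta_0)-L_*$.

\begin{lem}
\label{lem:path}
Let Assumption~\ref{assume:1} hold. Let $A_k\succeq\lambda I$ be arbitrary symmetric matrices and $e_k$ arbitrary vectors, and suppose that
\[
A_k\dth_k=\lambda\mu\dth_{k-1}-\tfrac12(g_k+e_k),\qquad\btheta_{k+1}=\btheta_k+\eta_k\dth_k\qquad(k\ge0).
\]
Then, for every $K\ge0$,
\begin{equation}
\sum_{k=0}^K\eta_k\,g_k^\top A_k^{-1}g_k\le4F_0+\frac{1}{\lambda(1-\mu)}\sum_{k=0}^K\eta_k\norm{e_k}^2.
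\label{eq:path}
\end{equation}
\end{lem}

\begin{proof}
The update gives two expressions for the same vector:
\[
r_k:=A_k\dth_k+\tfrac12g_k=\mu\,(\lambda\dth_{k-1})+(1-\mu)\,\frac{-e_k}{2(1-\mu)}.
\]
We expand $r_k^\top A_k^{-1}r_k$ using the first, and apply the convexity of $\norm{\cdot}^2$ to the second. Since $A_k\succeq\lambda I$, this yields
\begin{equation}
\begin{split}
\lambda\norm{\dth_k}^2+g_k^\top\dth_k+\tfrac14g_k^\top A_k^{-1}g_k
&\le r_k^\top A_k^{-1}r_k\\
&\le\frac{\norm{r_k}^2}{\lambda}
\le\lambda\mu\norm{\dth_{k-1}}^2+\frac{\norm{e_k}^2}{4\lambda(1-\mu)}.
\end{split}
\label{eq:square}
\end{equation}
The step-size conditions give $\frac12C_g\eta_k+\lambda\mu\le\lambda$ and $\eta_{k+1}\le\eta_k$. Hence, by \eqref{eq:smooth} and then \eqref{eq:square},
\begin{align*}
F_{k+1}-F_k
&\le\eta_k\Big(g_k^\top\dth_k+\lambda\norm{\dth_k}^2-\lambda\mu\norm{\dth_{k-1}}^2\Big)\\
&\le\frac{\eta_k}{4}\Big(\frac{\norm{e_k}^2}{\lambda(1-\mu)}-g_k^\top A_k^{-1}g_k\Big).
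\end{align*}
Sum over $k=0,\dots,K$ and use $F_{K+1}\ge0$.
\end{proof}

\subsection{Convergence of SPRING for $0\le\mu<1$}

The full-batch result \cite[Theorem~3.1]{wangliu} is the error-free case of the lemma.

\begin{The}
\label{the:full}
Let $0\le\mu<1$ and let Assumption~\ref{assume:1} hold. Then the iterates of \eqref{eq:fspring} satisfy
\[
\sum_{k=0}^\infty\eta_k\norm{g(\btheta_k)}^2\le4\Lambda F_0.
\]
\end{The}

\begin{proof}
Take $A_k=\lambda I+S(\btheta_k)$ and $e_k=0$ in Lemma~\ref{lem:path}. By \eqref{eq:Lambda}, $A_k^{-1}\succeq\Lambda^{-1}I$.
\end{proof}

For the stochastic iteration we use the sampling model of \cite[Assumption~3.2]{wangliu}.

\begin{assumption}
\label{assume:sample}
Given $\scrF_{k-1}$, the batch $\calB_k$ consists of $N_s$ independent samples from $\pi_{\btheta_k}$.
\end{assumption}

We need only the mean of the sampled SR matrix and the mean-square error of the sampled gradient. Both facts are known up to the value of the constant \cite{abrahamsen,wangliu}, and we include a short proof.

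\begin{lem}
\label{lem:mc}
Let Assumption~\ref{assume:1}(1) hold, and let $\calB$ consist of $N_s\ge2$ independent samples from $\pi_{\btheta}$. Then
\[
\E[S(\btheta;\calB)]=S(\btheta),\qquad
\E\big[\norm{g(\btheta;\calB)-g(\btheta)}^2\big]\le\frac{64C_m}{N_s}.
\]
\end{lem}

\begin{proof}
See Appendix~\ref{sec:proof_mc}.
\end{proof}

Taking the expectation of \eqref{eq:path} now gives the main theorem.

\begin{The}
\label{the:main}
Let $0\le\mu<1$ and let Assumptions~\ref{assume:1} and~\ref{assume:sample} hold. Then, for every $K\ge0$, the iterates of \eqref{eq:spring} satisfy
\begin{equation}
\sum_{k=0}^K\eta_k\E\big[\norm{g(\btheta_k)}^2\big]
\le4\Lambda F_0+\frac{64\Lambda C_m}{\lambda(1-\mu)N_s}\sum_{k=0}^K\eta_k.
\label{eq:main}
\end{equation}
In particular, \eqref{eq:target} holds with any $C_3\ge0$ and with
\[
C_1=4\Lambda F_0+\frac{64\Lambda C_m}{C_g},\qquad C_2=\frac{64\Lambda C_m}{\lambda(1-\mu)},
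\]
which depend on neither $K$ nor $N_s$.
\end{The}

\begin{proof}
See Appendix~\ref{sec:proof_main}.
\end{proof}

Dividing by the sum of the step-sizes recovers the rate of \cite[Corollary~3.2]{wangliu}:
\[
\min_{1\le k\le K}\E\big[\norm{g(\btheta_k)}^2\big]\le\frac{C_1}{\sum_{k=1}^K\eta_k}+\frac{C_2}{N_s}.
\]

\begin{remark}
The constants in \cite[Appendix~B]{wangliu} have $2\lambda(1-\mu)-C_g\eta_0$ in a denominator. As written, that argument therefore needs strict inequality in Assumption~\ref{assume:1}(3), while Theorem~\ref{the:main} includes equality. The coefficient of $1/N_s$ obtained there grows at least like $(1-\mu)^{-4}$ as $\mu\to1$, compared with $(1-\mu)^{-1}$ in \eqref{eq:main}.
\end{remark}

Wang and Liu also propose PRIME-SR, which computes a momentum $\mu_k$ from the sampled SR matrices, and they note that their analysis does not directly extend to it. Because Lemma~\ref{lem:path} is pathwise, such dependence causes no difficulty once $\mu_k$ is capped below one.

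\begin{cor}
\label{cor:adaptive}
Under the hypotheses of Theorem~\ref{the:main}, replace the term $\lambda\mu\dth_{k-1}$ in \eqref{eq:spring} by $\lambda\mu_k\dth_{k-1}$, where $\mu_k\in[0,\mu]$ is $\scrF_k$-measurable. Then \eqref{eq:main} still holds.
\end{cor}

\begin{proof}
Keep $F_k$ as before. The vector $r_k=A_k\dth_k+\frac12g_k$ now equals $\lambda\mu_k\dth_{k-1}-\frac12e_k$, so $\norm{r_k}\le\lambda\mu\norm{\dth_{k-1}}+\frac12\norm{e_k}$. The last inequality in \eqref{eq:square} follows from the convexity of $t\mapsto t^2$, with the same weights. Since $\btheta_k$ is still $\scrF_{k-1}$-measurable, the rest of the proof is unchanged.
\end{proof}

\section{Conclusion and Discussion}
\label{sec:conclusion}

The convergence of SPRING for $0\le\mu<1$ reduces to inequality \eqref{eq:square}. The regularization $\lambda$ splits into a part $\lambda\mu$ that offsets the momentum and a part $\lambda(1-\mu)$ that offsets the curvature of $L$, which explains the step-size condition of \cite{wangliu}. The sampled SR matrix does not have to approximate the exact one. It only has to be positive semidefinite with bounded conditional mean.

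We have kept the scope of the original theorem. In particular, the norm constraint used in implementations is not part of the analyzed iteration, so Corollary~\ref{cor:adaptive} covers PRIME-SR only with a cap and without that constraint. The fourth-moment hypothesis can fail for fermionic wavefunctions \cite{grohs}. Since \eqref{eq:path} allows arbitrary gradient errors, it may be a useful starting point for clipped estimators and for Markov chain sampling.

\appendix

\section{Proof of Theorem~\ref{the:main}}
\label{sec:proof}

\subsection{Monte Carlo Estimators}
\label{sec:proof_mc}

\begin{proof}[Proof of Lemma~\ref{lem:mc}]
Write $n=N_s$. The identity $\sum_{i<j}(a_i-a_j)(b_i-b_j)=n\sum_i(a_i-\bar a)(b_i-\bar b)$ shows that $g(\btheta;\calB)$ and $S(\btheta;\calB)$ are the averages, over the $\binom n2$ pairs $i<j$, of
\[
h_{ij}:=(Y_i-Y_j)(W_i-W_j)\qquad\text{and}\qquad\tfrac12(W_i-W_j)(W_i-W_j)^\top,
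\]
respectively. By independence and \eqref{eq:exact}, these have means $g(\btheta)$ and $S(\btheta)$. This proves the first claim.

Both $Y_i-Y_j$ and $\norm{W_i-W_j}$ have $L^4$ norm at most $2C_m^{1/4}$, so the Cauchy--Schwarz inequality gives
\[
\E\big[\norm{h_{ij}-g(\btheta)}^2\big]\le\E\big[\norm{h_{ij}}^2\big]\le16C_m.
\]
Thus $\E[(h_{ij}-g(\btheta))^\top(h_{i'j'}-g(\btheta))]$ is at most $16C_m$ for any two pairs, and it vanishes when the pairs are disjoint. Each pair meets $2n-3$ pairs, itself included. Therefore
\[
\E\big[\norm{g(\btheta;\calB)-g(\btheta)}^2\big]\le\frac{2n-3}{\binom n2}\,16C_m\le\frac{64C_m}{n}.\qedhere
\]
\end{proof}

\subsection{Expectation of the Pathwise Inequality}
\label{sec:proof_main}

\begin{proof}[Proof of Theorem~\ref{the:main}]
Lemma~\ref{lem:path} applies on every sample path with
\[
A_k=\lambda I+S(\btheta_k;\calB_k),\qquad e_k=g(\btheta_k;\calB_k)-g_k.
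\]
Lemma~\ref{lem:mc}, applied conditionally on $\scrF_{k-1}$, and \eqref{eq:Lambda} give
\[
\E[A_k\mid\scrF_{k-1}]\preceq\Lambda I,\qquad\E\big[\norm{e_k}^2\big]\le\frac{64C_m}{N_s}.
\]
Apply the inequality $1/a\ge2/\Lambda-a/\Lambda^2$, valid for all $a>0$, to the eigenvalues of $A_k$. Since $g_k$ is $\scrF_{k-1}$-measurable, we obtain
\[
\E\big[g_k^\top A_k^{-1}g_k\mid\scrF_{k-1}\big]
\ge\frac{2}{\Lambda}\norm{g_k}^2-\frac{1}{\Lambda^2}\,g_k^\top\E[A_k\mid\scrF_{k-1}]\,g_k
\ge\frac{\norm{g_k}^2}{\Lambda}.
\]
All terms of \eqref{eq:path} are nonnegative, so we may take expectations term by term. Multiplying by $\Lambda$ gives \eqref{eq:main}.

To obtain \eqref{eq:target}, drop the term $k=0$ on the left of \eqref{eq:main}. The term $k=0$ on the right is at most $64\Lambda C_m/C_g$, because $\eta_0\le2\lambda(1-\mu)/C_g$ and $N_s\ge2$.
\end{proof}

\end{document}
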